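# A Saddle-Point Formulation for Stable Transport of Mixture Models with Sharp Lipschitz Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal transport (OT) can change drastically when its marginals change slightly. Regularized solvers accept a higher transport cost in return for stability. We determine the best possible form of this trade-off for the quadratic cost. For every $\delta\in(0,1]$ we construct a coupling that costs at most $1+\delta$ times the optimum and whose barycentric maps are unique and $O(1/\delta)$-Lipschitz in both marginals for $\mathcal W_2$. The constant is absolute, and the marginals need only finite second moments. The same construction applies to couplings of mixture models, with the mixture Wasserstein distance in place of $\mathcal W_2$, and is finite-dimensional for Gaussian components. For the coupling itself, measured in $\mathcal W_1$, we show that the best Lipschitz constant on $\mathbb R^d$, $d\ge2$, has order $\sqrt d/\delta$. Both results are matched by lower bounds that hold for every solver. Entropic regularization, however it is tuned, has constant at least of order $d/\delta$ in both problems.

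## 1 Introduction

Optimal transport is used to align distributions that are known only approximately, so its output should depend on them in a controlled way. Exact OT offers weak control. Even from a uniform source on a convex body, the optimal map is only $1/3$-Hölder in the target [2]. From a Gaussian source in $\mathbb R^d$, a perturbation of size $d^{-1/2}$ can change it by a constant [3]. Entropic OT (EOT) with parameter $\varepsilon$ does better: on a ball of radius $R$, its map is $(1+2R^2/\varepsilon)$-Lipschitz in the target [4]. However, accuracy can force $\varepsilon$ to shrink as the dimension grows.

Marghi, Jin and Sümbül [1] ask for a transport between mixture models that is unique, stable, and computable from the components alone. Their Optimal Mixture Transport (OMT) uses entropy both within and between components. They state a bound $a_0\mathcal W_2+b_0\mathcal W_2^{1/2}$ on the change of its map, under regularity conditions and with constants that depend on the mixtures.

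The independent coupling is perfectly stable, so such a bound is informative only at a specified accuracy. This raises the question studied here: *how stable can any transport be if its cost must stay within a factor $1+\delta$ of the optimum?* The table gives the answer for measures on $\mathbb R^d$ with at most $K$ atoms. Here $d,K\ge2$, $\delta\le1/10$ and $\ell=\min\{d,\log K\}$, and $K=\infty$ stands for arbitrary measures.

| Lipschitz constant under $\mathcal W_2$ perturbations | Map, in $L^2$ | Coupling, in $\mathcal W_1$ |
|---|---|---|
| EOT, or OMT with point components, any tuning | $\Omega(\ell/\delta)$ | $\Omega(\ell/\delta)$ |
| Best possible | $\Theta(1/\delta)$ | $\Theta(\sqrt\ell/\delta)$ |

**Contributions.** (1) We construct a near-optimal mixture coupling whose maps are Lipschitz, with a constant independent of the dimension and of the number, weights and shapes of the components (Theorem 1). (2) We approximate these maps with a dimension-free number of ordinary transport problems (Proposition 1). (3) We construct near-optimal couplings that are themselves Lipschitz in the marginals (Theorem 2). (4) We prove that both constants are sharp and that entropy alone attains neither (Theorem 3).

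## 2 Background

**Optimal transport:** All measures have finite second moments. We write $\Pi(\mu_0,\mu_1)$ for the set of couplings, $\mathcal C(\gamma)=\mathbb E_\gamma\|X-Y\|^2$ for the cost of a coupling, and $\mathcal W_p$ for the Wasserstein distance on $\mathbb R^d$ or $\mathbb R^{2d}$. The *barycentric map* of $\gamma$ is $\mathbb E_\gamma[Y\mid X]$.

**Entropic optimal transport:** EOT [7] minimizes $\mathcal C(\gamma)+\varepsilon\,\mathrm{MI}(X;Y)$, where $\mathrm{MI}(X;Y)=D_{KL}(\gamma\,\|\,\mu_0\otimes\mu_1)$ is the mutual information.

**Mixture transport:** We identify a mixture $\nu_0=\sum_{i=1}^{K_0}\alpha_{0,i}\mu_{0,i}$ with the law of a labelled point $A=(I,X)$, where $I\sim\alpha_0$ and $X\sim\mu_{0,I}$. Likewise $B=(J,Y)\sim\nu_1$. A *mixture coupling* draws $(I,J)$ from a coupling $\Omega=[\omega_{ij}]$ of the weights, then draws $(X,Y)$ from some $p_{IJ}\in\Pi(\mu_{0,I},\mu_{1,J})$. The least cost of a mixture coupling is

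$$\mathcal D^2(\nu_0,\nu_1)=\min_\Omega\sum_{i,j}\omega_{ij}\mathcal W_2^2(\mu_{0,i},\mu_{1,j}),\tag{1}$$

the squared mixture Wasserstein distance [5, 6]. The components may be arbitrary measures. If $K_0=K_1=1$, or if all components are points, then every coupling is a mixture coupling and $\mathcal D=\mathcal W_2$. Ordinary OT is therefore a special case.

A coupling of labelled points is a mixture coupling exactly when the law of $J$ given $A$ depends only on $I$, and the law of $I$ given $B$ depends only on $J$. Hence mixture couplings are closed under reversal, averaging, and composition of Markov kernels.

## 3 Stable transport problem for mixture models

**Definition 1 (Near-optimal rule).** A mixture coupling $\pi$ is *$\delta$-optimal* if $\mathcal C(\pi)\le(1+\delta)\mathcal D^2(\nu_0,\nu_1)$. A *$\delta$-optimal rule* assigns such a coupling to each pair in a given class. Measures with no specified decomposition are treated as single components.

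Throughout, $0<\delta\le1$, and primes mark the objects attached to a second pair $(\nu_0',\nu_1')$.

### 3.1 Robust mixture transport

Fix a 1-Lipschitz map $\psi$ from $\mathbb R^d$ to a separable Hilbert space $\mathcal H$. The main case is $\psi(x)=x$. Embed the source and the target in $\mathcal E=\mathbb R^d\oplus\mathcal H\oplus\mathcal H$ by

$$z_0(A)=(X,\psi(X),0),\qquad z_1(B)=(Y,0,\psi(Y)).\tag{2}$$

The pair $z=(z_0,z_1)$ belongs to $\mathbb H=L^2(\nu_0;\mathcal E)\oplus L^2(\nu_1;\mathcal E)$. We let an adversary move the embedded points at a quadratic price.

**Definition 2 (Robust mixture transport).** Put $\theta=\delta/10$ and $q=\theta/(1-\theta)$. Let $\gamma$ minimize, over mixture couplings,

$$\mathcal L(\gamma)=\max_{u\in\mathbb H}\Phi(\gamma,u),\qquad \Phi(\gamma,u)=\mathbb E_\gamma\|u_0(A)-u_1(B)\|^2-\frac1\theta\|u-z\|^2.\tag{3}$$

Start from $A\sim\nu_0$ and apply the forward and backward kernels of $\gamma$ alternately, for a total of $2k+1$ steps with probability $(1-q^2)q^{2k}$, $k\ge0$. Let $\pi$ be the joint law of the first and last points. Its forward and backward maps are

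$$T(A)=\mathbb E_\pi[\psi(Y)\mid A],\qquad U(B)=\mathbb E_\pi[\psi(X)\mid B].\tag{4}$$

**Lemma 1.** *The functional $\mathcal L$ is convex and has a minimizer. Every minimizer, together with its maximizing $u$, is a saddle point of $\Phi$.* (Proof in Appendix A.1)

The function $\Phi$ is strongly concave in $u$, so the adversary's move is stable even when $\gamma$ is not. The extra coordinates in (2) and the random walk are chosen so that $T$ and $U$ are, up to a scalar, coordinates of that move.

**Theorem 1 (Dimension-free stability of maps).** *For all mixtures $\nu_0,\nu_1$, the following hold.*

*(i) The coupling $\pi$ is a $\delta$-optimal mixture coupling.*

*(ii) The maps $T,U$ do not depend on the choice of minimizer. If $\kappa_0$ is a mixture coupling of $\nu_0,\nu_0'$ and $\kappa_1$ is one of $\nu_1,\nu_1'$, then*

$$\mathbb E_{\kappa_0}\|T(A)-T'(A')\|^2+\mathbb E_{\kappa_1}\|U(B)-U'(B')\|^2\le\frac{200}{\delta^2}\big(\mathcal C(\kappa_0)+\mathcal C(\kappa_1)\big).\tag{5}$$

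*The two pairs may have different weights and different numbers of components.*

*(iii) Each $T(i,\cdot)$ and $U(j,\cdot)$ has a $(15/\delta)$-Lipschitz version on $\mathbb R^d$.*

*(iv) Suppose $K_0=K_1=1$ and $\nu_1=(\nabla\varphi)_\sharp\nu_0$, where the eigenvalues of $\nabla^2\varphi$ lie in $[\delta/2,2/\delta]$ on all of $\mathbb R^d$. Then there is no bias: $T=\psi\circ\nabla\varphi$.* (Proof in Appendix A.3)

Take single components, $\psi(x)=x$, and optimal $\kappa_0,\kappa_1$. Parts (ii) and (iii) and the triangle inequality give a bound of the kind sought in [1], with no square-root term and no regularity condition.

**Corollary 1.** *There is a $\delta$-optimal rule on all measures with finite second moments whose barycentric maps, in the versions given by (iii), satisfy*

$$\|T^{\nu_0\to\nu_1}-T^{\nu_0'\to\nu_1'}\|_{L^2(\nu_0)}\le\frac{30}\delta\,\mathcal W_2(\nu_0,\nu_0')+\frac{15}\delta\,\mathcal W_2(\nu_1,\nu_1').$$

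One may also take for $\psi$ the feature map of the kernel $e^{-\|x-y\|^2/2}$. Then (5) controls the whole conditional law of $Y$ in maximum mean discrepancy. This kernel is characteristic, so for single components $\pi$ itself is unique.

### 3.2 Computation and Gaussian measures

Let $\psi(x)=x$ and let $\gamma_0$ be the independent coupling. Given $\gamma_n$ and its maximizer $u$, let $\hat\gamma_n$ be a mixture coupling minimizing $\mathbb E\|u_0(A)-u_1(B)\|^2$. This is problem (1) for the displaced points in $\mathbb R^{3d}$. Set
$$\gamma_{n+1}=(1-t_n)\gamma_n+t_n\hat\gamma_n,\qquad t_n=\frac2{n+2}.$$
Let $T_n$ be the map (4) obtained from the random walk of $\gamma_n$.

**Proposition 1.** *For $n\ge1$,*
$$\|T_n-T\|^2_{L^2(\nu_0)}\le\frac{50\,(\mathbb E\|X\|^2+\mathbb E\|Y\|^2)}{n+2}.$$
*Suppose all components are Gaussian, possibly singular. Then the iterates and $\pi$ can be replaced by Gaussian mixtures with at most $K_0K_1$ components, with the same guarantees, and $T$ is affine on each component. An iteration requires $K_0K_1$ singular value decompositions of size at most $d$, one $K_0\times K_1$ transport problem, and one matrix inversion of size at most $(d+1)(K_0+K_1)$.* (Proof in Appendix A.4)

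### 3.3 Stability of the coupling

To control all Lipschitz functions of $(X,Y)$ at once, we add two regularizers. Take single components, $\mathcal E=\mathbb R^d$, $z_0=X$ and $z_1=Y$. Let $\Gamma$ range over the laws of triples with $(X,Z)\sim\nu_0\otimes\mathcal N(0,I_d)$ and $Y\sim\nu_1$. Minimize $\mathcal L(\Gamma)=\max_u\Phi(\Gamma,u)$, where now

$$\Phi(\Gamma,u)=\mathbb E\|u_0(X)-u_1(Y)\|^2-\frac1\theta\|u-z\|^2-2\sigma\,\mathbb E\langle Z,u_1(Y)\rangle+\varepsilon\,\mathrm{MI}(X;Y).\tag{6}$$

Up to a constant, the $\sigma$ term replaces each displaced source point by a Gaussian component. It stabilizes the coupling at large scales, and the entropy does so at small scales. The output is the law of $(X,Y)$, averaged over at most two choices of $(\sigma,\varepsilon)$ determined by $\mathcal W_2(\nu_0,\nu_1)$.

**Theorem 2 (Stability of couplings).** *There is an absolute constant $C$ such that, for every $d$ and $\delta$, some $\delta$-optimal rule on all measures on $\mathbb R^d$ with finite second moments satisfies*

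$$\mathcal W_1(\pi,\pi')\le\frac{C\sqrt d}\delta\big(\mathcal W_2(\nu_0,\nu_0')+\mathcal W_2(\nu_1,\nu_1')\big).$$

*On pairs whose target has at most $K\ge2$ atoms, some $\delta$-optimal rule satisfies the same bound with $\log K$ in place of $d$.* (Proof in Appendix A.5)

### 3.4 Lower bounds

In the next statement, $T,T'$ are barycentric maps and the two pairs have the same source $\nu_0$.

**Theorem 3 (Sharpness).** *Let $\delta\le1/10$ and $m\ge1$.*

*(a) For every $\delta$-optimal rule on two-atom measures in $\mathbb R^2$, there are pairs with*
$$\mathcal W_2(\nu_1,\nu_1')\le20\delta,\qquad\|T-T'\|_{L^2(\nu_0)}\ge1,\qquad\mathcal W_1(\pi,\pi')\ge\tfrac12.$$
*Moreover, no such rule is Lipschitz when couplings are compared in $\mathcal W_p$ with $p>1$.*

*(b) For every $\delta$-optimal rule on $2^m$-atom measures in $\mathbb R^{3m}$, there are pairs with*
$$\mathcal W_2(\nu_1,\nu_1')\le20\delta/\sqrt m,\qquad\mathcal W_1(\pi,\pi')\ge\tfrac12.$$

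*(c) Suppose a $\delta$-optimal rule on $2^{m+1}$-atom measures in $\mathbb R^{m+2}$ always returns an EOT coupling, with $\varepsilon$ allowed to depend on the pair. Then there are pairs with*
$$\mathcal W_2(\nu_1,\nu_1')\le10\delta/m,\qquad\|T-T'\|_{L^2(\nu_0)}\ge1,\qquad\mathcal W_1(\pi,\pi')\ge\tfrac12.$$
(Proof in Section 5)

Part (b) rules out any dimension-free modulus of continuity for couplings. Part (c) applies to OMT, which reduces to EOT when the components are points.

## 4 Related Work

Hölder stability of exact OT under assumptions on the source is studied in [2, 3, 14] for maps and in [15] for couplings. Lipschitz bounds hold near a bi-Lipschitz optimal map [16]. For regularized OT, stability at a fixed regularization strength is studied in [4, 10, 17]. The closest result to Corollary 1 is that of Divol, Niles-Weed and Pooladian [4], whose constant is sharp for EOT. Theorem 3(c) shows that removing the dimension at a fixed accuracy requires a different regularizer. We know of no earlier near-optimal rule with a dimension-free Lipschitz bound in both marginals.

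The maximization in (3) is a sup-convolution in the sense of Lasry and Lions [8]. Bertucci and Lions [9] apply it to one argument of $\mathcal W_2^2$, with the other fixed. They obtain a $C^{1,1}$ multiplicative approximation of the value, and an exactness result akin to Theorem 1(iv). The related projection in convex order is non-expansive in one marginal and $1/2$-Hölder in the other [11, 12], and it is Lipschitz in both on the line [13]. Adversarial interpretations of regularized OT appear in [18]. Our additions are the two-sided embedding (2) and the random walk, which together turn the adversary's move into the barycentric map of an exact coupling.

Our proofs use the shadow coupling of Eckstein and Nutz [10] and the standard Frank–Wolfe analysis [19]. Smoothing an optimizer with noise is a known device [20]. Trade-offs between accuracy and Lipschitz continuity have been studied for soft-max functions [21] and graph algorithms [22]. The two-point example below is standard (see [4, Remark 3.4]), and separated codes are used in [3] to bound the stability of exact maps.

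## 5 Examples

The following three examples prove Theorem 3.

**Tagged cubes.** A maximal 1-separated subset of the ball of radius 2 in $\mathbb R^m$ has at least $2^m$ points, by comparison of volumes. Choose distinct points $\tau(g)$ in it for $g\in\{\pm1\}^m$. Put $t=10\delta$. For $s\in\{\pm1\}^m$, let the source and target be uniform on the points

$$x_g=\big(g/\sqrt m,\ \tau(g),\ 0\big),\qquad y_h=\big((ts_ih_i)_{i\le m}/\sqrt m,\ 0,\ \tau(h)\big).$$

Let $a_i(s)=\mathbb E[g_ih_i]$ under the coupling returned by the rule. Its cost is $c-\frac{2t}m\sum_is_ia_i(s)$, where $c=\mathbb E\|X\|^2+\mathbb E\|Y\|^2\le10$. The optimal cost is $c-2t$. Thus $\delta$-optimality gives $\frac1m\sum_is_ia_i(s)\ge\frac12$.

Averaging over $s$, we find $i$ and two vectors $s,s'$, differing only in coordinate $i$, with $a_i(s)-a_i(s')\ge1$. Their targets are within $2t/\sqrt m$ in $\mathcal W_2$. Any coupling of the two outputs must change the label $(g,h)$ with probability at least $1/2$. Because of the tags, a change of label moves $(x,y)$ by at least 1. This proves (b).

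**Two points.** Take $m=1$, $x_g=(g,0)$ and $y_h=(tsh,h)$. The same argument gives $a(1)-a(-1)\ge1$ and the $\mathcal W_1$ bound. The second coordinate of $T(x_g)$ is $\mathbb E[h\mid g]$, so Cauchy–Schwarz gives $\|T-T'\|_{L^2}\ge a(1)-a(-1)\ge1$.

Now move $s$ from $-1$ to $1$ in $n$ equal steps. In some step $a$ changes by at least $1/n$. The output then moves by at least $(2n)^{-1/p}$ in $\mathcal W_p$, while the target moves by at most $2t/n$. Letting $n\to\infty$ completes (a).

**Entropic regularization.** Put $t=5\delta$ and $s=\pm1$. For $g,h\in\{\pm1\}^m$ and $g_0,h_0\in\{\pm1\}$, take the uniform measures on

$$x=(g/\sqrt m,\ g_0,\ 0),\qquad y=(th/\sqrt m,\ sth_0/m,\ h_0).$$

The EOT coupling has weights proportional to $\exp\big(\beta(sg_0h_0+\sum_{i=1}^mg_ih_i)\big)$ with $\beta=2t/(m\varepsilon)$, since these weights already have uniform marginals. Its excess cost is at least $2t(1-\tanh\beta)$, and $\mathcal W_2^2\le5$. So $\delta$-optimality forces $\tanh\beta\ge1/2$.

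Consequently $\mathbb E[g_0h_0]=s\tanh\beta$ differs by at least 1 between the two values of $s$, although the targets are within $2t/m$. The bounds in (c) follow as in the previous examples. ∎

## 6 Conclusion

A relative increase of $\delta$ in cost suffices for $O(1/\delta)$-Lipschitz transport maps in every dimension, and for $O(\sqrt d/\delta)$-Lipschitz couplings. Neither order can be improved.

As with EOT and OMT, the stable maps are barycentric projections and need not push the source onto the target. With several non-point components, they take the label as an input, and the guarantees refer to $\mathcal D$ rather than $\mathcal W_2$. Theorems 1 and 2 use different rules, and we leave open whether one rule attains both bounds. We have not tested the methods numerically.

# Appendix

## A Proofs

Sections A.1 and A.2 treat (3) and (6) together, for any $0<\theta\le1/10$. We write $\Gamma$ for a feasible law and $\gamma$ for its $(A,B)$-marginal. For (3), $\Gamma=\gamma$ and all terms involving $Z$, $\sigma$ or $\varepsilon$ are omitted. For (6), $A=X$ and $B=Y$.

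### A.1 The saddle point

Define operators on $\mathbb H$ by

$$S_\gamma v=\big(\mathbb E[v_1(B)\mid A],\ \mathbb E[v_0(A)\mid B]\big),\qquad L=\mathrm{Id}-S_\gamma,\qquad R=(\mathrm{Id}-\theta L)^{-1}.$$

The operator $S=S_\gamma$ is a self-adjoint contraction, and $\langle v,Lv\rangle=\mathbb E\|v_0(A)-v_1(B)\|^2$. Thus $L$ has spectrum in $[0,2]$, and $R$ has spectrum in $[1,(1-2\theta)^{-1}]$.

Put $\zeta=(0,\mathbb E[Z\mid B])$. For $v,e\in\mathbb H$,

$$\Phi(\Gamma,v+e)=\Phi(\Gamma,v)+2\langle b,e\rangle-\tfrac1\theta\langle e,(\mathrm{Id}-\theta L)e\rangle,\qquad b=Lv-\tfrac1\theta(v-z)-\sigma\zeta.$$

When $\mathcal L(\Gamma)$ is finite, the maximizer $u$ is therefore the unique point where $b=0$. For every $v$,

$$u=v+\theta Rb,\qquad\mathcal L(\Gamma)=\Phi(\Gamma,v)+\theta\langle b,Rb\rangle,\tag{7}$$

$$\Phi(\Gamma,v)\le\mathcal L(\Gamma)-\frac{1-2\theta}\theta\|u-v\|^2.\tag{8}$$

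Taking $v=0$ gives $u=R(z-\theta\sigma\zeta)$.

*Proof of Lemma 1, for both (3) and (6).* The feasible set is convex and weakly compact. For fixed $v$, the expectations in $\Phi(\cdot,v)$ are linear in $\Gamma$. They are also weakly continuous, because the marginals are fixed and $L^2$ functions can be approximated by bounded continuous ones. Mutual information is convex and lower semicontinuous on this set. Hence so is $\mathcal L$. It is finite at the independent coupling, so it has a minimizer $\Gamma$. Let $u$ be the corresponding maximizer.

Let $\hat\Gamma$ be feasible with finite objective. Put $\Gamma_t=(1-t)\Gamma+t\hat\Gamma$, with maximizer $u^t$. Since $S$ and $\zeta$ are affine in $t$, we have $u^t\to u$ as $t\to0$. Moreover,

$$\mathcal L(\Gamma)\le\Phi(\Gamma_t,u^t)\le(1-t)\mathcal L(\Gamma)+t\,\Phi(\hat\Gamma,u^t).$$

So $\Phi(\hat\Gamma,u^t)\ge\mathcal L(\Gamma)$. In the limit, $\Phi(\hat\Gamma,u)\ge\Phi(\Gamma,u)$. ∎

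### A.2 Comparison of two saddle points

Let $(\Gamma,u)$ and $(\Gamma',u')$ be saddle points for two pairs, with the same $\theta,\sigma,\varepsilon$. Let $\kappa_0,\kappa_1$ be mixture couplings as in Theorem 1(ii). Regard $z,z',u,u'$ as elements of $L^2(\kappa_0;\mathcal E)\oplus L^2(\kappa_1;\mathcal E)$.

Define a law $\mathbb P$ by drawing $(A,Z,B)\sim\Gamma$ and then, independently, $A'\sim\kappa_0(\cdot\mid A)$ and $B'\sim\kappa_1(\cdot\mid B)$. Let $\hat\Gamma'$ be the law of $(A',Z,B')$. It is feasible for the primed problem, because mixture couplings are closed under composition and $Z$ is independent of $A'$. Define $\hat\Gamma$ from $\Gamma'$ in the same way. These are the shadows of [10].

**Lemma 2.** *Let $G=\Phi(\hat\Gamma,u)-\Phi(\Gamma,u)$. Then*

$$\|u-u'\|\le\frac{\|z-z'\|}{1-2\theta},\qquad0\le G\le\frac{\|z-z'\|^2}\theta.$$

*Proof.* For $v\in L^2(\kappa_0;\mathcal E)\oplus L^2(\kappa_1;\mathcal E)$, set

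$$\Psi(v)=\mathbb E_{\mathbb P}\big[\|v_0-v_1\|^2-2\sigma\langle Z,v_1\rangle\big]-\tfrac1\theta\|v-z\|^2+\varepsilon\,\mathrm{MI}(A;B).$$

Under $\mathbb P$, conditioning a function of $B$ on $(A,A')$ is the same as conditioning it on $A$. Likewise, conditioning a function of $(A,Z)$ on $(B,B')$ is the same as conditioning it on $B$. So $u$ still solves $b=0$ on the larger space, and it maximizes $\Psi$. As in (8),

$$\Psi(u')\le\Phi(\Gamma,u)-\frac{1-2\theta}\theta\|u-u'\|^2.$$

Data processing gives $\mathrm{MI}(A';B')\le\mathrm{MI}(A;B)$ under $\mathbb P$, so

$$\Phi'(\hat\Gamma',u')\le\Psi(u')+\tfrac1\theta\big(\|u'-z\|^2-\|u'-z'\|^2\big).$$

Combine these two inequalities, and add the result to its counterpart with the pairs exchanged. With $G'=\Phi'(\hat\Gamma',u')-\Phi'(\Gamma',u')$, we obtain

$$G+G'\le\frac2\theta\Big(\langle u-u',z-z'\rangle-(1-2\theta)\|u-u'\|^2\Big).$$

Both $G$ and $G'$ are nonnegative by Lemma 1, so Cauchy–Schwarz gives the first claim. The right side is at most $\|z-z'\|^2/(2\theta(1-2\theta))$, which gives the second. ∎

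### A.3 Proof of Theorem 1

The coupling $\pi$ is an average of compositions of $\gamma$ and its reversal, so it is a mixture coupling of $\nu_0$ and $\nu_1$. Its operator is

$$S_\pi=(1-q^2)\sum_{k\ge0}q^{2k}S^{2k+1}=(1-q^2)S(\mathrm{Id}-q^2S^2)^{-1}.$$

We have $\mathrm{Id}-\theta L=(1-\theta)(\mathrm{Id}+qS)$ and $1-q^2=(1-2\theta)/(1-\theta)^2$. Separating even and odd powers of $S$ gives

$$R=\frac1{1-\theta}(\mathrm{Id}-q^2S^2)^{-1}-\frac\theta{1-2\theta}S_\pi.\tag{9}$$

The first term preserves the two summands of $\mathbb H$, and the second exchanges them. Here $u=Rz$. The third coordinate of $z_0$ and the second coordinate of $z_1$ vanish, so

$$u_0^{(3)}=-\frac\theta{1-2\theta}\,T,\qquad u_1^{(2)}=-\frac\theta{1-2\theta}\,U.\tag{10}$$

These identities hold for every mixture coupling $\gamma$, whether or not it minimizes $\mathcal L$.

**Accuracy (i).** By (7) with $v=0$, $\mathcal L(\gamma)=\theta^{-1}\langle z,(R-\mathrm{Id})z\rangle$. Let $w=(X,Y)$ and $f=(\psi(X),\psi(Y))$, viewed as pairs of functions. Then $\langle f,Lf\rangle\le\langle w,Lw\rangle=\mathcal C(\gamma)$.

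The first coordinate of $z$ contributes $\langle w,LRw\rangle$ to $\mathcal L$. This lies between $\mathcal C(\gamma)$ and $\mathcal C(\gamma)/(1-2\theta)$. By (9), the other two coordinates contribute

$$\frac{\langle f,(\mathrm{Id}-q^2S^2)^{-1}f\rangle}{\theta(1-\theta)}-\frac{\|f\|^2}\theta=c_0-\langle f,\eta(S)f\rangle,$$

where $c_0$ does not depend on $\gamma$ and

$$\eta(s)=\frac{q^2(1-s^2)}{\theta(1-\theta)(1-q^2)(1-q^2s^2)}.$$

For $|s|\le1$,
$$0\le\eta(s)\le\frac{2\theta(1-\theta)}{(1-2\theta)^2}(1-s)\le3\theta(1-s).$$
The spectral theorem now gives, for every mixture coupling,

$$(1-3\theta)\,\mathcal C(\gamma)\le\mathcal L(\gamma)-c_0\le\frac{\mathcal C(\gamma)}{1-2\theta}.$$

Hence a minimizer has $\mathcal C(\gamma)\le\mathcal D^2/((1-2\theta)(1-3\theta))$. Next, for $|s|\le1$,

$$1-\frac{(1-q^2)s}{1-q^2s^2}=(1-s)\frac{1+q^2s}{1-q^2s^2}\le(1-s)\frac{1+q^2}{1-q^2}\le(1-s)\Big(1+\frac\theta4\Big).$$

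So $\mathcal C(\pi)=\langle w,(\mathrm{Id}-S_\pi)w\rangle\le(1+\theta/4)\,\mathcal C(\gamma)$. Finally, $1+\theta/4\le(1+10\theta)(1-2\theta)(1-3\theta)$ for $\theta\le1/10$. This proves (i).

**Stability and uniqueness (ii).** By (2), $\|z-z'\|^2\le2(\mathcal C(\kappa_0)+\mathcal C(\kappa_1))$. By (10) and Lemma 2, the left side of (5) is at most

$$\Big(\frac{1-2\theta}\theta\Big)^2\|u-u'\|^2\le\frac{\|z-z'\|^2}{\theta^2}.$$

This proves (5). Uniqueness follows by taking equal pairs and identity couplings.

**Regularity (iii).** Suppose $\omega_{ij}>0$. By Lemma 1, $p_{ij}$ minimizes $\mathbb E\|u_0(i,X)-u_1(j,Y)\|^2$ over $\Pi(\mu_{0,i},\mu_{1,j})$. Every coupling of the image measures in $\mathcal E$ lifts to such a coupling by disintegration. So the image of $p_{ij}$ is optimal for the quadratic cost on $\mathcal E$.

An optimal quadratic coupling is concentrated on a monotone set [23, Theorem 5.10]. Thus two independent draws from $p_{ij}$ almost surely satisfy

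$$\langle u_0(i,x)-u_0(i,\tilde x),\ u_1(j,y)-u_1(j,\tilde y)\rangle\ge0.$$

Condition on $(x,\tilde x)$ and average over $j$ with weights $\omega_{ij}/\alpha_{0,i}$. For almost every pair,

$$\langle u_0(i,x)-u_0(i,\tilde x),\ (Su)_0(i,x)-(Su)_0(i,\tilde x)\rangle\ge0.$$

Since $z_0=(1-\theta)u_0+\theta(Su)_0$, it follows that
$$(1-\theta)\|u_0(i,x)-u_0(i,\tilde x)\|\le\|z_0(i,x)-z_0(i,\tilde x)\|\le\sqrt2\,\|x-\tilde x\|.$$
By (10), $\|T(i,x)-T(i,\tilde x)\|\le(\sqrt2/\theta)\|x-\tilde x\|$ for almost every pair. This is a closed condition, so the support of the law of $(X,T(i,X))$, with $X\sim\mu_{0,i}$, is the graph of a $(\sqrt2/\theta)$-Lipschitz map. Kirszbraun's theorem extends that map to $\mathbb R^d$ with the same constant, and $\sqrt2/\theta\le15/\delta$. The proof for $U$ is symmetric.

**Exactness (iv).** Let $F=\nabla\varphi$, which is a bijection, and let $\gamma_*$ be the law of $(X,F(X))$. For this coupling $S^2=\mathrm{Id}$, so its maximizer $u$ is a positive multiple of $(\mathrm{Id}-qS)z$.

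Any coupling $\gamma$ is the law of $(X,F(\tilde X))$ for some $\tilde X\sim\nu_0$. Expanding the inner products shows that $\Phi(\gamma,u)-\Phi(\gamma_*,u)$ is a positive multiple of

$$\begin{aligned}&\mathbb E\langle X,F(X)-F(\tilde X)\rangle+q^2\,\mathbb E\langle F(X),X-\tilde X\rangle\\&\qquad-\frac q2\,\mathbb E\Big[\|z_0(X)-z_0(\tilde X)\|^2+\|z_1(F(X))-z_1(F(\tilde X))\|^2\Big].\end{aligned}$$

Put $Q=\mathbb E\|X-\tilde X\|^2+\mathbb E\|F(X)-F(\tilde X)\|^2$. Because $X$ and $\tilde X$ have the same law, the first term equals
$$\mathbb E\big[\varphi(X)-\varphi(\tilde X)-\langle F(\tilde X),X-\tilde X\rangle\big].$$
By strong convexity and smoothness, this is at least $\delta/4$ times either summand of $Q$, hence at least $\delta Q/8$. The second term is nonnegative by convexity. The third is at least $-qQ\ge-\delta Q/9$.

So $(\gamma_*,u)$ is a saddle point, and $\gamma_*$ minimizes $\mathcal L$. Its random walk returns $\gamma_*$, and uniqueness of $T$ completes the proof. ∎

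### A.4 Proof of Proposition 1

Let $e_n=\mathcal L(\gamma_n)-\min\mathcal L$, and let $u^n$ be the maximizer for $\gamma_n$. The choice of $\hat\gamma_n$ gives $\Phi(\hat\gamma_n,u^n)\le\min\mathcal L$.

Apply (7) to $\gamma_{n+1}$ with $v=u^n$. Then $b=t_n(S_{\gamma_n}-S_{\hat\gamma_n})u^n$, so $\|b\|\le2t_n\|z\|/(1-2\theta)$. Therefore

$$e_{n+1}\le(1-t_n)e_n+t_n^2\Lambda,\qquad\Lambda=\frac{4\theta\|z\|^2}{(1-2\theta)^3}.$$

Induction gives $e_n\le4\Lambda/(n+2)$ for $n\ge1$. Let $u$ belong to a saddle point. Then $\Phi(\gamma_n,u)\ge\min\mathcal L$, so (8) gives $e_n\ge\frac{1-2\theta}\theta\|u^n-u\|^2$. By (10),

$$\|T_n-T\|^2\le\frac{1-2\theta}\theta\,e_n\le\frac{25\|z\|^2}{n+2},\qquad\|z\|^2=2\big(\mathbb E\|X\|^2+\mathbb E\|Y\|^2\big).$$

Now suppose the components are Gaussian. Let $\mathbb F\subset\mathbb H$ consist of the functions that are affine on each component, and note that $z\in\mathbb F$. Obtain $\gamma^G$ from $\gamma$ by replacing each $p_{ij}$ with the Gaussian that has the same mean and covariance.

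The bilinear forms of $S_\gamma$ and $S_{\gamma^G}$ agree on $\mathbb F$. Gaussian conditional means are affine, so $S_{\gamma^G}$ preserves $\mathbb F$, and the maximizer for $\gamma^G$ lies in $\mathbb F$. Hence

$$\mathcal L(\gamma^G)=\max_{v\in\mathbb F}\Phi(\gamma,v)\le\mathcal L(\gamma).$$

We may therefore make this replacement in the minimizer and after every iteration. Then $S_\pi$ preserves $\mathbb F$, so $S_{\pi^G}=S_\pi$ on $\mathbb F$. Thus $\pi^G$ has the same cost and maps as $\pi$.

For affine $u$, the problem for a pair $(i,j)$ maximizes a linear function of the whitened cross-covariance over matrices of operator norm at most 1. A singular value decomposition solves it. Finally, $R$ acts coordinatewise on scalar functions that are affine on each component, and these form a space of dimension at most $(d+1)(K_0+K_1)$. ∎

### A.5 Proof of Theorem 2

Below, $C$ denotes absolute constants. We take $\theta=\delta/C_0$ for a sufficiently large absolute $C_0$. Write

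$$W=\mathcal W_2(\nu_0,\nu_1),\qquad\Delta^2=\mathcal W_2^2(\nu_0,\nu_0')+\mathcal W_2^2(\nu_1,\nu_1').$$

Comparing each coupling with the diagonal coupling of its source shows that any two $\delta$-optimal couplings satisfy

$$\mathcal W_1(\gamma,\gamma')\le\sqrt2\,(W+W'+\Delta).\tag{11}$$

In Steps 1–3, fix $r>0$ and assume $W,W'\in[r/2,2r]$. We use (6) with the following parameters.

- General measures: $\ell=d$, $\sigma=\theta r/\sqrt d$ and $\varepsilon=\theta\sigma^2$.
- Targets with at most $K$ atoms: $\ell=\log K$, $\sigma=0$ and $\varepsilon=\theta r^2/\log K$.

**Step 1: accuracy.** Apply (7) with $v=z$. We have $\|Lz\|^2\le2\,\mathcal C(\gamma)$ and $\sigma\|\zeta\|\le\theta r$. Since $Z$ is centered and independent of $X$,
$$\sigma\,|\mathbb E\langle Z,Y\rangle|=\sigma\,|\mathbb E\langle Z,Y-X\rangle|\le\theta r\,\mathcal C(\gamma)^{1/2}.$$
Hence, for every feasible $\Gamma$ with finite objective,

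$$\big|\mathcal L(\Gamma)-\varepsilon\,\mathrm{MI}(X;Y)-\mathcal C(\gamma)\big|\le C\theta\big(\mathcal C(\gamma)+r^2\big),\qquad\|u-z\|\le C\theta\big(\mathcal C(\gamma)^{1/2}+r\big).\tag{12}$$

Let $\Gamma$ be a minimizer. We claim that there is a coupling $\gamma^\circ$ with

$$\mathcal C(\gamma^\circ)^{1/2}\le W+2\theta r,\qquad\varepsilon\,\mathrm{MI}(\gamma^\circ)\le\varepsilon\,\mathrm{MI}(\gamma)+\theta\big(\mathcal C(\gamma)+r^2\big).\tag{13}$$

For a $K$-atom target, an optimal coupling works, because its mutual information is at most $\log K$.

For general measures, let $(X^*,Y^*)$ be optimal. Put $V=X^*+\sigma Z_1$, where $Z_1$ is an independent standard Gaussian. Given $V$, draw $X^\circ$ independently from the conditional law of $X^*$. Let $\gamma^\circ$ be the law of $(X^\circ,Y^*)$. Both $X^*$ and $X^\circ$ are at $L^2$ distance $\theta r$ from $V$, which gives the cost bound. For $(X,Y)\sim\gamma$, data processing and the chain rule give

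$$\mathrm{MI}(\gamma^\circ)\le\mathrm{MI}(X;X+\sigma Z_1)\le\mathrm{MI}(X;Y)+\mathrm{MI}(X;X+\sigma Z_1\mid Y).$$

The last term is at most
$$\mathbb E\,D_{KL}\big(\mathcal N(X,\sigma^2I_d)\,\|\,\mathcal N(Y,\sigma^2I_d)\big)=\frac{\mathcal C(\gamma)}{2\sigma^2}.$$
This proves (13).

Extend $\gamma^\circ$ by an independent $Z$ and compare its objective with that of $\Gamma$. By (12) and (13), $\mathcal C(\gamma)\le W^2+C\theta(\mathcal C(\gamma)+W^2)$. For large $C_0$, the coupling $\gamma$ is therefore $\delta$-optimal, and

$$\|u-z\|\le C\theta r.\tag{14}$$

**Step 2: an improved midpoint.** Our aim is the bound

$$\mathcal W_1(\gamma,\gamma')\le C\sqrt\ell\,\Delta/\theta.\tag{15}$$

By (11), we may assume $\Delta\le r$. Apply Lemma 2 with optimal $\kappa_0,\kappa_1$. The shadow $\hat\Gamma$ has a marginal $\hat\gamma\in\Pi(\nu_0,\nu_1)$, and

$$\mathcal W_1(\hat\gamma,\gamma')\le\Delta,\qquad\mathcal C(\hat\gamma)\le Cr^2,\qquad G\le\Delta^2/\theta.$$

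Glue $\Gamma$ and $\hat\Gamma$ along $(X,Z)$ to obtain $(X,Z,Y,\hat Y)$. Put

$$H=u_1(Y)-u_1(\hat Y),\qquad M=\tfrac12\,\mathbb E\langle Z,u_1(Y)+u_1(\hat Y)\rangle.$$

Draw an independent standard Gaussian $Z_1$. Set $\bar Y=Y$ if $\langle Z_1,H\rangle>0$ and $\bar Y=\hat Y$ if $\langle Z_1,H\rangle<0$, breaking ties with a fair coin. Given $(X,Z,Y,\hat Y)$, the two choices are equally likely. So $(X,\bar Y)$ has law $\bar\gamma=(\gamma+\hat\gamma)/2$.

For any unit vector $(a_1,a_2)$, put $\bar Z=a_1Z+a_2Z_1$. This is a standard Gaussian independent of $X$, so the law $\bar\Gamma$ of $(X,\bar Z,\bar Y)$ is feasible. Let $c_*>0$ be the mean positive part of a standard normal variable. Then

$$\mathbb E\langle\bar Z,u_1(\bar Y)\rangle=a_1M+a_2c_*\mathbb E\|H\|.$$

Choose $(a_1,a_2)$ so that this equals $N=\big(M^2+c_*^2(\mathbb E\|H\|)^2\big)^{1/2}$. By (14),

$$N=\mathbb E\langle\bar Z,u_1(\bar Y)-X\rangle\le\sqrt d\,\big(\|u-z\|+\mathcal C(\bar\gamma)^{1/2}\big)\le C\sqrt d\,r.$$

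Write $\gamma=(1+h)\bar\gamma$ and $\hat\gamma=(1-h)\bar\gamma$, with $|h|\le1$. Then

$$\frac{\mathrm{MI}(\gamma)+\mathrm{MI}(\hat\gamma)}2-\mathrm{MI}(\bar\gamma)=\frac12\int\big[(1+h)\log(1+h)+(1-h)\log(1-h)\big]\,d\bar\gamma\ge\frac12\int h^2\,d\bar\gamma.$$

The saddle property now gives

$$0\le\Phi(\bar\Gamma,u)-\Phi(\Gamma,u)\le\frac G2-2\sigma(N-M)-\frac\varepsilon2\int h^2\,d\bar\gamma.\tag{16}$$

Both subtracted terms are nonnegative. In particular, for every $F\in L^2(\bar\gamma)$,

$$\Big|\int F\,d(\gamma-\hat\gamma)\Big|=2\Big|\int Fh\,d\bar\gamma\Big|\le\frac{2\Delta}{\sqrt{\theta\varepsilon}}\,\|F\|_{L^2(\bar\gamma)}.\tag{17}$$

**Step 3: stability at one scale.** Let $f$ be 1-Lipschitz on $\mathbb R^{2d}$.

For $K$-atom targets, apply (17) to $F(x,y)=f(x,y)-f(x,x)$, whose norm is at most $Cr$. The term $f(x,x)$ has the same integral under $\gamma$ and $\hat\gamma$. Thus $|\int f\,d(\gamma-\hat\gamma)|\le C\sqrt{\log K}\,\Delta/\theta$.

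For general measures, write $f(x,y)=f(x,u_1(y))+F(x,y)$. By (14), $\|F\|_{L^2(\bar\gamma)}\le C\theta r$. Since $\sqrt{\theta\varepsilon}=\theta\sigma$, inequality (17) bounds the contribution of $F$ by $Cr\Delta/\sigma=C\sqrt d\,\Delta/\theta$. The contribution of $f(x,u_1(y))$ is at most $\mathbb E\|H\|$. By (16),

$$c_*^2(\mathbb E\|H\|)^2=N^2-M^2\le2N(N-M)\le\frac{NG}{2\sigma}\le\frac{Cd\,\Delta^2}{\theta^2}.$$

In both cases, Kantorovich–Rubinstein duality and $\mathcal W_1(\hat\gamma,\gamma')\le\Delta$ prove (15). Taking $\Delta=0$ shows that $\gamma$ is unique. We denote it by $\gamma_{[r]}$.

**Step 4: joining the scales.** If $W=0$, output the diagonal coupling. Otherwise output

$$\pi=\sum_{k\in\mathbb Z}\chi_k\,\gamma_{[2^k]},\qquad\chi_k=\big(1-|\log_2W-k|\big)_+.$$

The weights sum to 1 and vanish unless $2^{k-1}<W<2^{k+1}$. By Step 1, $\pi$ is $\delta$-optimal.

For two pairs, $|W-W'|\le\sqrt2\,\Delta$. If $W$ or $W'$ is zero, (11) already gives the theorem. Otherwise, match mass $\min\{\chi_k,\chi_k'\}$ at each scale $2^k$ and use (15) there. The unmatched mass $\rho$ is at most $\min\{1,|\log_2(W/W')|\}$. Treating separately the cases where $W$ and $W'$ are within a factor 2 of each other and where they are not, we get $\rho(W+W')\le5|W-W'|$. Apply (11) to the unmatched mass. By convexity of $\mathcal W_1$,

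$$\mathcal W_1(\pi,\pi')\le\frac{C\sqrt\ell\,\Delta}\theta+\sqrt2\,\rho\,(W+W'+\Delta)\le\frac{C\sqrt\ell}\delta\,\Delta.\qquad∎$$
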